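\documentclass[11pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\HH}{^{\mathrm H}}
\newcommand{\ent}{\mathsf h}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\begin{center}
{\LARGE\bfseries Capacity Scaling of the Rayleigh Interference Channel\\[4pt]
with Causal Single-Chain Observation\par}
\vspace{8pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We study $K$ transmitter--receiver pairs under independent Rayleigh block fading with coherence time $T$ and fixed power per user. There is no prior channel knowledge, feedback, or cooperation, and each receiver combines $L$ antennas into one sample per slot. Training every antenna against every user takes $KL$ slots and limits the sum rate to $O(\sqrt T\log T)$. We prove that this limit can be avoided. Let $m=\min\{K,L,T\}\to\infty$, with $K$ and $L$ at most polynomial in $m$. If the combining weights may depend on past samples, the sum capacity is $m^{1+o(1)}$, as it is for fully digital arrays. When $K=m$, the best predetermined weights give $K^{1/2+o(1)}$ and fixed weights give $O(\log K)$. The causal gain persists when a receiver records only one sign bit per slot. For every $\epsilon>0$ and all sufficiently large $K$, a number of antennas linear in $K$ and a coherence time $K2^{3\sqrt{\log_2K}}$ let all users communicate at $1-\epsilon$ bits per slot, within $\epsilon$ of the interference-free limit. Both $L$ and $T$ must be $\Omega(K/\log K)$ for this to be possible. The constructions use pilot frequencies on or near a high-dimensional lattice sphere, with receiver frequency shifts in its tangent hyperplanes. For any fixed $\delta>0$, such pilots let all $K$ receivers with unquantized samples estimate their own responses on $K^{1-\delta}$ antennas, free of pilot interference, in the asymptotically minimal number $(1+o(1))K$ of slots.
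\end{abstract}

\section{Introduction}

The number of users that can share a fading channel depends on how much the receivers can learn before the channel changes. When every antenna is digitized, this dependence is linear: a coherence block of $T$ slots supports a number of streams proportional to $T$, given enough antennas~\cite{MH,ZT}. An array with a single sampling chain appears to be much weaker. It has $KL$ unknown coefficients when $K$ users reach $L$ antennas, and it records only $T$ numbers per block. This paper determines how much of the digital capacity such an array retains, at the level of scaling exponents.

Meng~\cite{Meng} treats the receiver's choice of observation as part of the capacity problem. In a two-user binary channel, that paper finds sum capacities $1$, $4/3$, and $2$ for fixed, open-loop, and causal observation, the last being the interference-free value. The argument needs a port without interference that can be identified at negligible cost. The same paper studies two Gaussian receivers, an array with one sampling chain and a steerable one-bit comparator, but it does not determine their capacity. For these receivers a useful direction must be learned, and the cost of learning grows with the network. We ask whether causal observation still removes the interference penalty once this cost is charged.

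The usual training method suggests that it does so only in small networks. That method repeats the users' pilots for each setting of the combiner. It appears in~\cite{Meng} for two users and in current work on arrays with few chains~\cite{ZNC}; see~\cite{BLW,IE} for the training--throughput tradeoff and for joint pilot and combiner design. With one chain it takes $KL$ slots. Under the resulting constraint $KL\le T$, even digital receivers have sum capacity $O(\sqrt T\log T)$ at fixed power, by Lemma~1 below. A constant rate for each of $K$ users would then require a coherence time of about $K^2$.

We show that coherence time $K^{1+o(1)}$ is enough under independent Rayleigh block fading with fixed power per user. With $O(K)$ antennas and one causally steered comparator per receiver, all users can approach one bit per slot as $K$ grows. This is the most that a comparator could deliver with the interferers switched off. The exponent one is optimal for both the antennas and the coherence time. With unquantized samples and polynomially related parameters, causal observation attains the capacity exponent of fully digital arrays. If also $K\le\min\{L,T\}$, the sum capacities of the three policy classes are $O(\log K)$, $K^{1/2+o(1)}$, and $K^{1+o(1)}$. The converse bounds hold for arbitrary codes.

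The gain comes from aligning the pilots. A receiver needs only its own user's response in order to form a matched combiner, so the other $L(K-1)$ coefficients may be allowed to collide. Each user sends a tone, and each receiver shifts the signal of each antenna by a different frequency before adding them. We place the tones on a lattice sphere and a receiver's shifts in the hyperplane tangent at its own tone. Every desired coefficient then occupies a frequency by itself, while all the interfering coefficients share a nearly linear number of other frequencies. For one-bit readout, a causal search recovers the amplitudes needed for this separation, up to one common factor.

Several ingredients have earlier sources. The sphere is Behrend's~\cite{Behrend}, and the collision pattern is a family of induced matchings in the sense of Ruzsa and Szemer\'edi~\cite{RS}. Such families were applied to scheduling on shared multichannels by Birk, Linial, and Meshulam~\cite{BLM} and by Alon, Moitra, and Sudakov~\cite{AMS}. From the latter we take the idea of replacing a sphere by a shell that contains almost every point. Modulating antenna signals so that they share one path is an established receiver technique~\cite{TJPH}. Khalili, Shirani, Erkip, and Eldar~\cite{KSEE} use successive approximation in one-bit receivers, with known channels and adjustable thresholds.

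The closest capacity results concern blind interference alignment by predetermined antenna switching~\cite{GWJ}. For the $K$-user interference channel, Johnny and Aref~\cite{JA} report about $\sqrt K/2$ degrees of freedom for linear schemes when the receivers know the channel. Here the alignment is applied to training, and the acquired response controls the later observations. To our knowledge, no earlier scheme exceeds square-root scaling in this model. Our results are asymptotic in the network size at fixed power, and they assume synchronous users and ideal combiners. They make no claim about degrees of freedom at high power.

\section{Single-Chain Receivers and Observation Policies}

\subsection{Block-Fading Model}

There are $K\ge2$ single-antenna transmitters with independent uniform messages. Receiver $i$ has $L$ antennas and decodes message $i$. In slot $t$, the field at its antennas is
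\begin{equation}
 r_{i,t}=H_i\,(X_{1,t},\ldots,X_{K,t})^{\mathsf T}+\nu_{i,t},
 \qquad \nu_{i,t}\sim\CN(0,I_L).
\end{equation}
The matrix $H_i\in\C^{L\times K}$ has independent $\CN(0,1)$ entries. It is constant over a block of $T$ slots and independent across blocks and receivers. The noise is independent across slots and receivers. No terminal is told the realization of any channel matrix.

A code occupies $N$ slots, forming a whole number of blocks. Codeword $X_j\in\C^N$ depends only on message $j$ and satisfies $\E\|X_j\|^2\le NP$, where $P>0$ is fixed. Pilots count toward both duration and power. A rate vector, in bits per slot, is achievable if the joint error probability tends to zero as $N\to\infty$ with $K,L,T$ fixed. We write $\log$ for the base-two logarithm and $h_2$ for binary entropy, and we set
\begin{equation}
 m=\min\{K,L,T\},\qquad \Lambda=\min\{L,T\}.
\end{equation}

\subsection{Readouts and Policy Classes}

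Before slot $t$, receiver $i$ chooses a unit vector $w_{i,t}\in\C^L$. With \emph{unquantized readout} it records $w_{i,t}\HH r_{i,t}$. With \emph{one-bit readout} it records only the sign of $\Re(w_{i,t}\HH r_{i,t})$. The comparator threshold is always zero, and no analog signal is stored.

We use the three policy classes of~\cite{Meng}. A \emph{fixed} policy keeps one weight throughout the code. An \emph{open-loop} policy follows a predetermined sequence of weights. A \emph{causal} policy chooses each weight as a function of that receiver's past record. Policies may be taken deterministic, since randomization only averages the error probability.

The sum capacities with unquantized readout are denoted by $C_{\rm fix}$, $C_{\rm ol}$, and $C_{\rm act}$. The sum capacity of fully digital receivers, which record all of $r_{i,t}$, is $C_{\rm dig}$. Each class can imitate the preceding one, so
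$C_{\rm fix}\le C_{\rm ol}\le C_{\rm act}\le C_{\rm dig}$.
The causal capacity region with one-bit readout is $\mathcal C^{\rm sgn}_{\rm act}$.

\section{Observation-Policy Capacity of the Fading Interference Channel}

\head{Theorem 1 (Interference-free rates with one-bit readout).}
Fix $P>0$ and $0<\epsilon<1$. There are constants $\alpha=\alpha(\epsilon)$ and $K_0=K_0(\epsilon,P)$ such that
\begin{equation}
 K\ge K_0,\qquad L\ge\alpha K,\qquad T\ge K\,2^{3\sqrt{\log K}}
 \label{eq:conditions}
\end{equation}
imply
\begin{equation}
 [0,1-\epsilon]^K\ \subseteq\ \mathcal C^{\rm sgn}_{\rm act}\ \subseteq\ [0,1]^K.
 \label{eq:cube}
\end{equation}
Conversely, for all parameters, the first inclusion requires
\begin{equation}
 \min\{L,T\}\ge\frac{(1-\epsilon)K}{\log(2+K^2P)}.
 \label{eq:necessary}
\end{equation}
For all $L$ and $T$, the one-bit sum capacity is at most $1$ under fixed policies and at most $2\sqrt K\log(1+K^2P)+2$ under open-loop policies.

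\head{Theorem 2 (Capacity scaling with unquantized readout).}
Fix $P>0$. There is a constant $m_0=m_0(P)$ such that, whenever $m\ge m_0$,
\begin{gather}
 C_{\rm fix}\le\log(1+KP),\label{eq:fix}\\
 \sqrt m\;2^{-4\sqrt{\log m}}\ \le\ C_{\rm ol}\ \le\ 2\sqrt K\log(1+K^2P)+2,\label{eq:ol}\\
 m\,2^{-3\sqrt{\log m}}\ \le\ C_{\rm act}\ \le\ C_{\rm dig}\ \le\ m\log(1+KLP).\label{eq:act}
\end{gather}
Moreover, along any sequence of parameters with $L\ge4K$, $K^2/T\to0$, and $\Lambda\to\infty$,
\begin{equation}
 C_{\rm act}=(1+o(1))\,K\log\Lambda .
 \label{eq:first-order}
\end{equation}
To first order, this is the sum capacity of the same $K$ links without interference.

\medskip
If $K$ and $L$ are at most polynomial in $m$, then \eqref{eq:act} gives $m^{1+o(1)}$ for both $C_{\rm act}$ and $C_{\rm dig}$. If $K=m$, then \eqref{eq:ol} gives $C_{\rm ol}=K^{1/2+o(1)}$. We prove the outer bounds in this section. The inner bounds use the pilots of Section~\ref{sec:pilots} and are proved in Sections~\ref{sec:analog} and~\ref{sec:onebit}.

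\subsection{Outer Bounds for Digital, Causal, and Fixed Receivers}

\head{Lemma 1 (Equivalent receivers).}
For all parameters, $C_{\rm dig}\le m\log(1+KLP)$. Under causal observation with either readout, every achievable rate vector satisfies
\begin{equation}
 \sum_iR_i\le\Lambda\log(1+K\Lambda P),\qquad R_i\le\log(1+\Lambda P).
 \label{eq:causal-outer}
\end{equation}
The second bound also holds when the interferers are absent. Under fixed policies, the sum capacity is at most $\log(1+KP)$, and it is at most $1$ with one-bit readout.

\begin{proof}
Given the messages, all digital receivers have records with the same law. Receiver 1 can therefore run all $K$ decoders. In one block with input matrix $X\in\C^{K\times T}$, the law of its record depends only on $X\HH X$. As in~\cite{MH}, replace $X$ by a matrix with $\min\{K,T\}$ rows and the same Gram matrix. Replace the channel by a standard Gaussian matrix $\widetilde H$ of size $L\times\min\{K,T\}$. These changes preserve the record law and the total energy.

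Reveal $\widetilde H$ to the decoder, and let $Q$ be the second-moment matrix of the new input, averaged over the slots. Fano's inequality bounds the sum rate by $\E\log\det(I+\widetilde HQ\widetilde H\HH)$. The matrix $\widetilde HQ\widetilde H\HH$ has rank at most $m$ and expected trace $L\operatorname{tr}Q\le KLP$. Concavity gives the first bound.

A causal receiver can be simulated by a digital receiver with $\Lambda$ antennas. Only the case $L>T$ needs proof. Within a block, orthonormalize the weights as they are chosen, obtaining at most $T$ vectors $f_1,f_2,\ldots$. The vector $f_k$ is determined by the messages, the earlier blocks, the earlier noise samples, and the rows $f_1\HH H_i,\ldots,f_{k-1}\HH H_i$. By unitary invariance, $f_k\HH H_i$ is a standard Gaussian row independent of these variables. Each new noise sample $w_{i,t}\HH\nu_{i,t}$ is likewise an independent $\CN(0,1)$ variable. Using antenna $k$ of a $T$-antenna array wherever the policy uses $f_k$ therefore preserves the joint law of the messages and that receiver's record.

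The digital bound with $\Lambda$ antennas gives the first part of \eqref{eq:causal-outer}. Revealing the channel and the other messages gives $R_i\le\E\log(1+P\|h\|^2)$ with $h\sim\CN(0,I_\Lambda)$. Jensen's inequality gives the second part.

Finally, fixed weights turn all receivers into statistically identical single-antenna receivers. The digital bound with $L=1$ applies. With one-bit readout, all messages can be decoded from a single record of $N$ bits.
\end{proof}

If $\Lambda\ge K$, then \eqref{eq:necessary} is immediate. Otherwise it follows from the first part of \eqref{eq:causal-outer}. The second inclusion in \eqref{eq:cube} holds because each decoder sees $N$ bits and its weights are functions of those bits.

\subsection{An Outer Bound for Open-Loop Observation}

Different weight sequences make the receivers inequivalent, so the preceding argument no longer applies. A weaker symmetry remains: at any one open-loop receiver, the gains of the $K$ users are independent and identically distributed.

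\head{Lemma 2 (Square-root bound).}
For all $L$ and $T$, and for either readout, the open-loop sum capacity is at most $2\sqrt K\log(1+K^2P)+2$.

\begin{proof}
It suffices to treat unquantized readout. Fix a code and a receiver $i$. Let $g_j\in\C^N$ be the sequence of combined gains from user $j$. The vectors $g_1,\ldots,g_K$ are independent and identically distributed, are independent of the codewords, and have $\CN(0,1)$ entries. With products taken entrywise, the record is
\[
 Y_i=g_iX_i+W,\qquad W=Z+\sum_{j\ne i}g_jX_j,\qquad Z\sim\CN(0,I_N).
\]
Throughout the proof, differential entropy $\ent$ and mutual information are conditioned on all the gains.

For conditionally independent $A,B,C$, data processing gives $I(A;A+B+C)\le I(A;A+C)$. Equivalently,
\begin{equation}
 \ent(A+B+C)-\ent(B+C)\le\ent(A+C)-\ent(C),
 \label{eq:kv}
\end{equation}
an inequality familiar from~\cite{KV,Madiman}. Below, $C$ always contains the noise $Z$, so all terms are finite. Put $\Delta(U)=\ent(W+U)-\ent(W)$. For summands that are conditionally independent of each other and of $W$, the function $\Delta$ increases when a summand is added, and it is subadditive by \eqref{eq:kv}.

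Take independent copies $X_j'$ of the codewords and an independent $Z'\sim\CN(0,K^{-1}I_N)$. For $J\subseteq\{1,\ldots,K\}$, define
\[
 V=Z'+\sum_{j\in J\setminus\{i\}}X_j',\qquad S_J=Z'+\sum_{j\in J}X_j .
\]
Then
\begin{align}
 I(X_i;Y_i)&=\Delta(g_iX_i)\le\Delta(g_iX_i+g_iV)\notag\\
 &=I\bigl(X_i;W+g_i(X_i+V)\bigr)+\Delta(g_iV)\notag\\
 &\le I(X_i;S_{J\cup\{i\}})+\Delta(g_iZ')+\sum_{j\in J\setminus\{i\}}\Delta(g_iX_j').
 \label{eq:split}
\end{align}
The last line uses data processing and the fact that $(X_i,X_i+V)$ has the law of $(X_i,S_{J\cup\{i\}})$.

By \eqref{eq:kv}, $\Delta(g_iZ')\le\ent(Z+g_iZ')-\ent(Z)\le N\log(1+1/K)$. For $j\ne i$, write $W_j=W-g_jX_j$. Another application gives
\[
 \Delta(g_iX_j')\le\ent(W_j+g_iX_j')-\ent(W_j)
 =\ent(W_j+g_jX_j)-\ent(W_j)=I(X_j;W).
\]
The middle equality follows by exchanging $(g_i,X_j')$ with $(g_j,X_j)$, neither of which occurs in $W_j$. Since the codewords are independent,
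\[
 \sum_{j\ne i}I(X_j;W)\le N\log(1+KP),\qquad
 \sum_{j=1}^KI(X_j;S_J)\le N\log(1+K^2P).
\]

Now include each index in $J$ independently with probability $p$. Since $I(X_i;S_J)=0$ when $i\notin J$, we have $\E_JI(X_i;S_{J\cup\{i\}})=p^{-1}\E_JI(X_i;S_J)$. Averaging \eqref{eq:split} and summing over the receivers gives
\[
 \frac1N\sum_iI(X_i;Y_i)\le\frac1p\log(1+K^2P)+K\log(1+1/K)+pK\log(1+KP).
\]
Take $p=K^{-1/2}$ and apply Fano's inequality.
\end{proof}

\section{Aligned Pilots and Response Estimation}
\label{sec:pilots}

A \emph{separating design} of length $n$ for $K$ users and $\ell$ antennas has three parts. The pilots $x_1,\ldots,x_n\in\C^K$ have entries of modulus one. Each receiver $i$ has unit weights $w_{i,1},\ldots,w_{i,n}\in\C^\ell$. It also has a matrix $F_i\in\C^{\ell\times n}$ with orthonormal rows, such that
\begin{equation}
 F_i\,\bigl(w_{i,t}\HH Hx_t\bigr)_{t=1}^n=\sqrt{n/\ell}\;He_i
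 \qquad\text{for every }H\in\C^{\ell\times K}.
 \label{eq:design}
\end{equation}
Here $e_i$ is the $i$th coordinate vector. When the users send $\sqrt P\,x_t$, a receiver with unquantized readout obtains
\begin{equation}
 \sqrt{nP/\ell}\;h+z,\qquad z\sim\CN(0,I_\ell),
 \label{eq:statistic}
\end{equation}
where $h$ is its desired response. Orthogonal training of the same length would give this statistic if all the other users were silent. Let $n^*(K,\ell)$ be the least length of a separating design. Repeating $K$ orthogonal pilots at each antenna shows that $n^*(K,\ell)\le K\ell$.

\head{Theorem 3 (Minimum training length).}
Let $M=\max\{K,\ell\}$. Then $n^*(K,\ell)\ge M$, and for all sufficiently large $M$,
\begin{equation}
 n^*(K,\ell)\le M\,2^{2.9\sqrt{\log M}}.
 \label{eq:behrend}
\end{equation}
For every fixed $0<\delta<1$, as $K\to\infty$,
\begin{equation}
 n^*(K,\ell)=(1+o(1))K\qquad\text{uniformly in }1\le\ell\le K^{1-\delta}.
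 \label{eq:shell}
\end{equation}
Both upper bounds are attained with weights whose entries have equal modulus.

\medskip
For the lower bound, $n\ge\ell$ because $F_i$ has orthonormal rows. If $n<K$, some nonzero row vector $u$ satisfies $ux_t=0$ for every $t$. Choose $i$ with $u_i\ne0$ and let every row of $H$ equal $u$. The left side of \eqref{eq:design} then vanishes and the right side does not. The next three subsections prove the upper bounds.

\subsection{Tones and Frequency Shifts}

Let $G$ be an abelian group of order $n$. A \emph{tone system} consists of elements $a_1,\ldots,a_K\in G$ and sets $B_1,\ldots,B_K\subseteq G$ of size $\ell$ such that
\begin{equation}
 a_i+b=a_j+b',\quad b,b'\in B_i\qquad\Longrightarrow\qquad j=i.
 \label{eq:tones}
\end{equation}
The property survives deletion of users or of elements of the $B_i$.

\head{Lemma 3 (Separation by frequency).}
A tone system in a group of order $n$ gives a separating design of length $n$ whose weights have entries of equal modulus.

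\begin{proof}
Let $\chi_1,\ldots,\chi_n$ be the characters of $G$. User $j$ sends $\chi_t(a_j)$ in slot $t$. Receiver $i$ labels its antennas by $B_i$ and gives antenna $b$ the weight $\ell^{-1/2}\overline{\chi_t(b)}$. Then
\[
 w_{i,t}\HH Hx_t=\ell^{-1/2}\sum_{b'\in B_i}\sum_{j=1}^KH_{b'j}\,\chi_t(a_j+b').
\]
Let row $b$ of $F_i$ have entries $n^{-1/2}\overline{\chi_t(a_i+b)}$. By character orthogonality, these rows are orthonormal, and row $b$ retains exactly the terms with $a_j+b'=a_i+b$. By \eqref{eq:tones}, the only such term has $j=i$ and $b'=b$.
\end{proof}

For a small example, let $q$ be a prime power and let $G$ be the additive group of $\mathbb F_{q^2}^2$. Take as tones the $q^3$ points of the Hermitian curve $y^q+y=x^{q+1}$. At $(x,y)$, take as shifts the subgroup $\{(u,x^qu):u\in\mathbb F_{q^2}\}$. The point $(x+u,y+x^qu)$ lies on the curve only when $u^{q+1}=0$, so \eqref{eq:tones} holds. With $q=4$, this trains 64 users on 16 antennas each in 256 slots instead of 1024.

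\subsection{A Sphere and Its Tangent Hyperplanes}

We prove \eqref{eq:behrend}. Put
\[
 d=\bigl\lceil\sqrt{2\log M}\,\bigr\rceil,\qquad
 s=\bigl\lceil(dM)^{1/(d-2)}\bigr\rceil,\qquad
 Q=\{0,\ldots,s-1\}^d\subset\Z^d .
\]
The function $\|a\|^2$ takes at most $ds^2$ values on $Q$. One of its level sets $A$ therefore has at least $s^{d-2}/d\ge M$ points. For the same reason, for each $a\in A$ the function $b\mapsto\langle a,b\rangle$ has a level set $B_a\subseteq Q$ with at least $M$ points.

Regard $A$ and the $B_a$ as subsets of $G=\Z_{2s}^d$. Suppose that $a+b=a'+b'$ in $G$, with $a,a'\in A$ and $b,b'\in B_a$. All coordinates of both sides lie between $0$ and $2s-2$, so equality holds in $\Z^d$. The vector $b-b'$ is orthogonal to $a$, and hence
\begin{equation}
 \|a'\|^2=\|a+b-b'\|^2=\|a\|^2+\|b-b'\|^2 .
 \label{eq:pythagoras}
\end{equation}
Since $\|a'\|=\|a\|$, we obtain $b=b'$ and $a=a'$. This proves \eqref{eq:tones}.

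It remains to count the slots. We have $\log s=\sqrt{(\log M)/2}+O(1)$. Thus $d/s\to0$, and $s^{d-2}\le2dM$ for large $M$. Consequently,
\[
 |G|=2^ds^2s^{d-2}\le M\,2^{2\sqrt{2\log M}+O(\log\log M)}.
\]
Since $2\sqrt2<2.9$, this proves \eqref{eq:behrend}.

\subsection{A Shell Containing Almost Every Frequency}

To prove \eqref{eq:shell}, we must use almost every element of the group as a tone. Choose integers $q\ge3$ and then $r\ge2$ large enough that, with $s=qr$,
\[
 \gamma:=\Bigl(1-\frac2q\Bigr)\frac{\log r}{\log s}>1-\delta .
\]
These integers remain fixed while $d\to\infty$. Let $Q=\{0,\ldots,s-1\}^d$, now identified with the whole group $G=\Z_s^d$.

Call coordinate $k$ of $a\in Q$ \emph{interior} if $r-1\le a_k\le s-r$. For uniform $a$, this event has probability $1-2/q+2/s$. Let $A$ consist of the points that have at least $(1-2/q)d$ interior coordinates and whose squared norm is within $d^{2/3}$ of its mean over $Q$. Both quantities have variance $O(d)$. Chebyshev's inequality gives $|A|=(1-o(1))s^d$.

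Fix $a\in A$. There are at least $s^{\gamma d}$ vectors with entries in $\{0,\ldots,r-1\}$ that vanish outside the interior coordinates of $a$. At least a fraction $1/(ds^2)$ of them have a common inner product with $a$. From these, choose greedily a set $B_a$ whose distinct members differ in more than $2d^{2/3}$ coordinates. Each choice excludes at most $(dr)^{2d^{2/3}}$ candidates, so
\[
 |B_a|\ge s^{\gamma d-o(d)}\qquad\text{uniformly in }a.
\]

Suppose that $a+b=a'+b'$ in $G$, with $a'\in A$ and $b,b'\in B_a$. The difference $b-b'$ changes only interior coordinates, each by at most $r-1$. Hence $a+b-b'$ lies in $Q$ and equals $a'$ in $\Z^d$, so \eqref{eq:pythagoras} applies. If $b\ne b'$, it gives $\|a'\|^2>\|a\|^2+2d^{2/3}$, contrary to the definition of $A$. We again have a tone system.

For a given large $K$, let $d$ be the largest integer with $s^d\le K/\log K$, and put $u=\lceil K/|A|\rceil$. In $G\times\Z_u$, take the tones $(a,c)\in A\times\Z_u$ with shift sets $B_a\times\{0\}$. Property \eqref{eq:tones} is preserved, and there are at least $K$ tones. The order of the group is
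\[
 us^d\le Ks^d/|A|+s^d=(1+o(1))K .
\]
Each shift set has at least $K^{\gamma-o(1)}\ge K^{1-\delta}$ elements. This completes the proof of Theorem~3. \hfill$\square$

\subsection{A Limit of Tone Systems}

The factor in \eqref{eq:behrend} cannot be made constant by another choice of tones. Given a tone system, form a bipartite graph on two copies of $G$ with edges $(b,b+a_i)$, $b\in B_i$. By \eqref{eq:tones}, the $a_i$ are distinct and the edges belonging to each $i$ form an induced matching. The Ruzsa--Szemer\'edi theorem~\cite{RS} states that a graph on $v$ vertices which is a union of at most $v$ induced matchings has $o(v^2)$ edges. Thus $K\ell=o(n^2)$, and $n/K\to\infty$ when $\ell=K\to\infty$. This restriction applies to tone systems; it is not a capacity converse.

\section{Coding with Unquantized Readout}
\label{sec:analog}

Every scheme below restarts in each block and uses independent random codebooks. Averaged over the other users' codebooks, a user sees a channel that is memoryless from block to block. The users can therefore achieve simultaneously their own mutual informations per block, divided by $T$. For Gaussian codebooks, the power constraint is met in the usual way by letting the codebook variance increase to $P$.

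\subsection{Rates with Estimated Responses}

We use a standard consequence of linear estimation~\cite{Medard,HassibiHochwald}.

\head{Lemma 4 (Estimated-gain rate).}
Suppose a user sends independent $\CN(0,P)$ symbols $u_1,\ldots,u_D$ in each block. Let $\Theta$ be a statistic of its receiver's training record, independent of the data. Suppose the receiver can form $y_t=\mu u_t+\zeta_t$, where $\mu$ is a function of $\Theta$ and
\[
 \E[\zeta_t\overline{u_t}\mid\Theta]=0,\qquad \E[|\zeta_t|^2\mid\Theta]\le v.
\]
Then the mutual information per block is at least $D\log\bigl(1+P/(v\,\E|\mu|^{-2})\bigr)$.

\begin{proof}
Given $\Theta$, the best linear estimate of $u_t$ from $y_t$ has mean-square error at most $P/(1+P|\mu|^2/v)$. Independence of the symbols and the Gaussian entropy bound give mutual information at least $D\,\E\log(1+P|\mu|^2/v)$. The function $z\mapsto\log(1+P/(vz))$ is convex, so Jensen's inequality completes the proof.
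\end{proof}

Let $\widehat h$ be the conditional mean of the desired response $h$ given \eqref{eq:statistic}. Since $n\ge\ell$, we have $\widehat h\sim\CN(0,\sigma^2I_\ell)$ with $\sigma^2\ge P/(1+P)$. Hence, for $\ell\ge2$,
\begin{equation}
 \E\|\widehat h\|^{-2}=\frac1{\sigma^2(\ell-1)}\le\frac{1+P}{P(\ell-1)}.
 \label{eq:inverse-moment}
\end{equation}
The estimate is independent of $h-\widehat h$ and of every interfering response.

Suppose the matched weight $\widehat h/\|\widehat h\|$ is applied to an $\ell$-antenna field containing $\ell$ users, including the desired one, and white noise of variance at most one. Lemma~4 applies with $\Theta=\widehat h$, $\mu=\|\widehat h\|$, and $v=1+\ell P$. Each data symbol then carries at least
\begin{equation}
 \log\Bigl(1+\frac{P^2(\ell-1)}{(1+P)(1+\ell P)}\Bigr)
 \ge c_P:=\log\Bigl(1+\frac{P^2}{(1+P)(1+2P)}\Bigr)>0
 \label{eq:cp}
\end{equation}
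bits.

\subsection{Causal and Open-Loop Coding}

Set $M=\lfloor\tfrac12m\,2^{-2.9\sqrt{\log m}}\rfloor$, and let $m$ be large.

For the causal scheme, activate $M$ users and use $M$ antennas at each receiver. By \eqref{eq:behrend}, training takes at most $m/2\le T/2$ slots. Each receiver then holds its matched weight for the rest of the block. By \eqref{eq:cp}, the sum rate is at least $c_PM/2$. For large $m$ this exceeds $m\,2^{-3\sqrt{\log m}}$, proving \eqref{eq:act}.

For the open-loop scheme, put $\ell=\lfloor\sqrt M\rfloor$. Activate $\ell^2$ users and train each receiver on $\ell$ antennas, again in at most $T/2$ slots. Divide the users into $\ell$ groups of size $\ell$. Take a second separating design, for $\ell$ users and $\ell$ antennas, of length $n'\le\ell\,2^{2.9\sqrt{\log\ell}}$. Its indices will label the groups.

The rest of the block contains at least $T/(4n')$ frames of length $n'$. In each frame, user $j$ sends one data symbol $u_j$ multiplied by the pilot sequence of its group. Each receiver follows the predetermined weights of its own group. Let $h_j$ be the response of user $j$ at this receiver, and apply \eqref{eq:design} to the matrix whose columns are the group sums of $h_ju_j$. After rescaling, the decoder obtains
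\[
 \sum_{j\text{ in its group}}h_ju_j+z,\qquad z\sim\CN\bigl(0,(\ell/n')I_\ell\bigr).
\]
It can now apply the matched weight digitally. Since $\ell\le n'$, the bound \eqref{eq:cp} holds for each frame, and the sum rate is at least
\[
 \frac{c_P\ell^2}{4n'}\ge\frac{c_P}4\,\ell\,2^{-2.9\sqrt{\log\ell}}
 \ge\frac{c_P}8\sqrt m\;2^{-(1.45+2.9/\sqrt2)\sqrt{\log m}}.
\]
As $1.45+2.9/\sqrt2<4$, this proves \eqref{eq:ol}.

\subsection{First-Order Interference-Free Capacity}

Assume $L\ge4K$, $K^2=o(T)$, and $\Lambda\to\infty$. The upper bound in \eqref{eq:first-order} follows from Lemma~1 and also applies without interference. For achievability, we obtain the array gain from a large subarray and cancel interference with a small one.

Train all $K$ users on $\ell=\lfloor\Lambda2^{-3\sqrt{\log\Lambda}}\rfloor$ antennas. By \eqref{eq:behrend}, this takes $o(\Lambda)$ slots if $\ell\ge K$ and at most $K^2$ slots otherwise. At a given receiver, let $f_0=\widehat h/\|\widehat h\|$, extended by zeros to $\C^L$. Since $\ell+2K\le L$ for large $\Lambda$, we may choose coordinate vectors $f_1,\ldots,f_{2K}$ on unused antennas.

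Next, hold each $f_k$ for $K$ slots while the users send Fourier pilots. This takes $K(2K+1)=o(T)$ slots. The interfering gains $f_k\HH h_j$ form a $(2K+1)\times(K-1)$ standard Gaussian matrix $\Gamma$, independent of the desired response and of $\widehat h$. The second training gives its conditional mean $\widehat\Gamma$, with independent errors of variance $1/(1+KP)$.

The orthogonal complement of the columns of $\widehat\Gamma$ is a uniformly distributed subspace of dimension $K+2$. Project $(1,0,\ldots,0)^{\mathsf T}$ onto it and normalize, obtaining $(c_0,\ldots,c_{2K})^{\mathsf T}$. Then $c_0^2$ has the beta distribution with parameters $K+2$ and $K-1$. It is independent of $\widehat h$, and $\E c_0^{-2}=2K/(K+1)\le2$.

Use the data weight $\sum_kc_kf_k$, and set $\Theta=(\widehat h,\widehat\Gamma)$. Given $\Theta$, the desired gain has mean $\mu=c_0\|\widehat h\|$ and variance at most one. Each interfering gain has mean zero and variance $1/(1+KP)$. Lemma~4 therefore applies with $v=P+2$. By \eqref{eq:inverse-moment}, every user achieves
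\[
 (1-o(1))\log\Bigl(1+\frac{P^2(\ell-1)}{2(1+P)(2+P)}\Bigr)=(1-o(1))\log\Lambda .
\]
This completes the proof of Theorem~2. \hfill$\square$

\section{Coding with One-Bit Readout}
\label{sec:onebit}

The separation in \eqref{eq:design} cancels interference of amplitude about $\sqrt K$, so it needs accurate sample values. A comparator with zero threshold does not supply them directly. Causal steering can, however, measure the ratio of two amplitudes. We show that seven such ratios determine each required sample, up to a factor common to all samples.

\subsection{Ratio Measurement by Causal Steering}

\head{Lemma 5 (Ratio measurement).}
Let $f,f'$ be unit weights with $\Re(f\HH f')=0$. Suppose the users repeat the vector $\tfrac12\sqrt P\,z$, and write $\xi=\Re(f\HH Hz)$ and $\xi'=\Re({f'}\HH Hz)$. Fix $\xi_0>0$, $\theta_0\ge1$, $0<\eta<1$, and an odd positive integer $S$. Put $J=\lceil\log(\theta_0/\eta)\rceil$. There is a causal one-bit procedure of $JS$ slots which, for every $H$ with $\xi\ge\xi_0$ and $|\xi'/\xi|\le\theta_0$, estimates $\xi'/\xi$ within $2\eta$ except with probability
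\[
 J\exp\bigl(-cS\min\{1,P\xi_0^2\eta^2/\theta_0^2\}\bigr).
\]
Here $c>0$ is an absolute constant.

\begin{proof}
Start from the interval $[-\theta_0,\theta_0]$. At its midpoint $\theta$, take $S$ readings with the unit weight $(f'-\theta f)/\sqrt{1+\theta^2}$. Keep the upper half of the interval if most readings are positive, and the lower half otherwise. Perform $J$ such rounds.

The comparator input is Gaussian with variance $1/2$ and mean
\[
 \frac{\sqrt P\,\xi\,(\xi'/\xi-\theta)}{2\sqrt{1+\theta^2}} .
\]
If $|\xi'/\xi-\theta|\ge\eta$, each reading has the sign of $\xi'/\xi-\theta$ with probability at least $\tfrac12+c'\min\{1,\sqrt P\xi_0\eta/\theta_0\}$, for an absolute $c'>0$. Hoeffding's inequality and a union bound give the stated bound on the probability that some such round has a wrong majority. In the absence of this event, the ratio remains within $\eta$ of the current interval. The last interval has half-length at most $\eta$, so its midpoint is the required estimate.
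\end{proof}

\subsection{Recovery of a Common Amplitude Scale}

\head{Lemma 6 (Recovery of training samples).}
Fix $P>0$, let $K$ be sufficiently large, and put $\lambda=\ln K$. Let $x_1,\ldots,x_n\in\C^K$ have entries of modulus one, with $n\le K^2$. There is a predetermined transmit schedule of at most $n\lambda^{42}$ slots, with symbol power at most $P$, that has the following property. For any predetermined unit weights $w_1,\ldots,w_n$ orthogonal to a unit weight $f$, a causal one-bit receiver can compute $\widehat y_1,\ldots,\widehat y_n$ such that, with probability $1-o(1)$,
\begin{equation}
 |\beta\widehat y_t-w_t\HH Hx_t|\le1/\lambda\qquad(1\le t\le n)
 \label{eq:recovery}
\end{equation}
for a single number $\beta>0$. The schedule and the probability bound do not depend on the weights.

\begin{proof}
Let $g=f\HH H$, let $\one$ be the all-ones vector, and set $\beta=|\Re(g\one)|$. The $3n+1$ variables $g\one$, $gx_t$, $w_t\HH H\one$, and $w_t\HH Hx_t$ each have law $\CN(0,K)$. Except with probability $(3n+1)e^{-\lambda^2}+O(1/\lambda)=o(1)$, all have modulus at most $\lambda\sqrt K$, and $\beta\ge\sqrt K/\lambda$. Fix an $H$ with these properties.

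In the first slot, the users send $\tfrac12\sqrt P\,\one$ and the receiver uses $f$. The reading gives the sign of $\Re(g\one)$ with probability $1-o(1)$. After replacing $f$ by $-f$ when this sign is negative, we may assume $\Re(g\one)=\beta$.

Fix $t$, put $\kappa=\lambda^{-5}$, and define
\[
 z_0=\one,\qquad z_1=\one+\kappa x_t,\qquad z_2=\one+\ii\kappa x_t .
\]
The entries of $\tfrac12\sqrt P\,z_k$ have modulus at most $\sqrt P$. Consider the ratios
\[
 \tau_k=\frac{\Im(gz_k)}{\Re(gz_k)}\quad(k=0,1,2),\qquad
 \rho_k=\frac{w_t\HH Hz_k}{\Re(gz_k)}\quad(k=0,1).
\]
Counting real and imaginary parts, these are seven ratios of the form in Lemma~5, with $f'=\ii f$, $w_t$, or $\ii w_t$.

Write $\kappa gx_t=\beta(u+\ii v)$ with $u,v$ real. Then $|u|,|v|\le\lambda^{-3}$ and $|\tau_0|\le\lambda^2$. The three denominators are $\beta$, $\beta(1+u)$, and $\beta(1-v)$, and
\begin{equation}
 \tau_1=\frac{\tau_0+v}{1+u},\qquad \tau_2=\frac{\tau_0+u}{1-v}.
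 \label{eq:taus}
\end{equation}
Eliminating $v$ gives $(1+u)(1+\tau_1\tau_2)=1+\tau_2-\tau_0+\tau_0\tau_2$. Also, $\beta(1+u)\rho_1-\beta\rho_0=\kappa w_t\HH Hx_t$. Therefore
\begin{equation}
 \frac{w_t\HH Hx_t}{\beta}
 =\frac1\kappa\left(\rho_1\,\frac{1+\tau_2-\tau_0+\tau_0\tau_2}{1+\tau_1\tau_2}-\rho_0\right).
 \label{eq:formula}
\end{equation}
To justify the division and control the errors, note from \eqref{eq:taus} that $\tau_1-\tau_0$ and $\tau_2-\tau_0$ are $O(1/\lambda)$. If each of the seven ratios is perturbed by at most $1/4$, we still have $|\tau_1-\tau_2|\le1$, and hence
\[
 1+\tau_1\tau_2\ge1-\tfrac14(\tau_1-\tau_2)^2\ge\tfrac34 .
\]
The true ratios have modulus at most $2\lambda^2$. Throughout this neighborhood, the partial derivatives of the right side of \eqref{eq:formula} are consequently $O(\lambda^{13})$.

Apply Lemma~5 to each ratio with
\[
 \xi_0=\frac{\sqrt K}{2\lambda},\qquad \theta_0=2\lambda^2,\qquad
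 \eta=\frac1{\lambda^{16}\sqrt K},
\]
and let $S$ be the least odd integer exceeding $\lambda^{40}$. Then $J=O(\lambda)$ and $\xi_0^2\eta^2/\theta_0^2=\lambda^{-38}/16$. Each measurement fails with probability $e^{-\Omega(\lambda^2)}$, so all $7n$ measurements succeed with probability $1-o(1)$.

Define $\widehat y_t$ by substituting the estimates into \eqref{eq:formula}, with value zero if the denominator vanishes. On success, the error in \eqref{eq:recovery} is $\beta\cdot O(\lambda^{13}\eta)=O(\lambda^{-2})$. The schedule takes $1+7nJS\le n\lambda^{42}$ slots for large $K$.
\end{proof}

\subsection{Achievability of the Interference-Free Region}

Choose an integer $a\ge4$ with $h_2(2/a)\le\epsilon/2$, and put $\alpha=a+1$ and $\ell=aK$. Assume \eqref{eq:conditions}. Take a separating design for $K$ users and $\ell$ antennas, of length $n\le\ell\,2^{2.9\sqrt{\log\ell}}$. For large $K$, we have $n\le K^2$.

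Each receiver uses its first $\ell$ antennas for this design and antenna $\ell+1$ as the reference $f$ in Lemma~6. The transmit schedule does not depend on the weights, so all receivers perform the procedure at the same time. It takes
\[
 n\lambda^{42}=o\bigl(K2^{3\sqrt{\log K}}\bigr)=o(T)
\]
slots.

Fix receiver $i$. Let $h\in\C^\ell$ be its desired response on the first $\ell$ antennas, and let $\Gamma\in\C^{\ell\times(K-1)}$ contain the interfering responses. The receiver computes $\widetilde h=\sqrt{\ell/n}\,F_i\widehat y$ and uses the data weight $w=\widetilde h/\|\widetilde h\|$, chosen arbitrarily if $\widetilde h=0$. Since $F_i$ has orthonormal rows, \eqref{eq:design} and \eqref{eq:recovery} give
\[
 \|\beta\widetilde h-h\|\le\sqrt\ell/\lambda
\]
with probability $1-o(1)$. The unknown factor $\beta$ does not affect $w$.

Write $w_*=h/\|h\|$. Since $\Gamma$ is independent of $h$, the vector $\Gamma\HH w_*$ is standard Gaussian. With probability $1-o(1)$, we therefore have
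\[
 \|h\|^2=(1+o(1))aK,\qquad \|\Gamma\HH w_*\|^2=(1+o(1))K,\qquad
 \|\Gamma\|_{\rm op}=O(\sqrt\ell).
\]
The last estimate is the standard norm bound for a Gaussian matrix with at most $\ell$ rows and columns~\cite[Theorem~4.4.5]{Vershynin}. On these events, $\|w-w_*\|=O(1/\lambda)$. As $a$ is fixed, it follows that
\begin{equation}
 \Re(w\HH h)=(1+o(1))\sqrt{aK},\qquad
 \|\Gamma\HH w\|\le(1+o(1))\sqrt K .
 \label{eq:gains}
\end{equation}
This argument allows the training error to depend on $\Gamma$.

In the remaining $D=(1-o(1))T$ slots, the users send independent equiprobable symbols $\pm\sqrt P$. Condition on the channel and the training record. The comparator input is the desired symbol times $\Re(w\HH h)$, plus an independent term of mean zero and variance at most $P\|\Gamma\HH w\|^2+\tfrac12$. When \eqref{eq:gains} holds, Chebyshev's inequality bounds the probability of a wrong sign by $(1+o(1))/a$. The unconditional error probability of each reading is thus at most $2/a$ for large $K$.

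The input symbols are independent. Applying Fano's inequality to each of them shows that the mutual information per block is at least $D(1-h_2(2/a))$. Random coding across blocks, as in Section~\ref{sec:analog}, gives every user a rate of at least $(1-o(1))(1-\epsilon/2)$. This exceeds $1-\epsilon$ for large $K$. Together with Lemmas~1 and~2, it proves Theorem~1. \hfill$\square$

\section{Conclusion}

Under independent Rayleigh block fading at fixed power per user, and with polynomially related parameters, one causally steered sampling chain has the sum-capacity exponent of a fully digital array. With one sign bit per slot, $K$ users can approach their interference-free rates using $O(K)$ antennas per receiver and coherence time $K^{1+o(1)}$. Neither exponent can be lowered. Predetermined observation is limited to sum rate $O(\sqrt K\log K)$ however large the array and the block may be. The constant-factor separation of the policy classes found in~\cite{Meng} thus becomes a separation of exponents, with the full cost of learning included.

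Several quantitative questions remain. The bounds on causal capacity differ by a subpolynomial factor, and tone systems cannot give linear training length when $\ell=K$. The first-order constant for unquantized readout is determined here only when $K^2=o(T)$ and $L\ge4K$. The open-loop bounds need not match when $K$ exceeds $\min\{L,T\}$. Finally, the logarithmic factors in the one-bit procedure were not optimized, and the resulting $K_0$ is very large. Short designs such as the Hermitian example already reduce the training length with unquantized readout, but the best designs at practical sizes are unknown.

\end{document}
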